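# SHARP QUERY COSTS OF SPECTRAL PRODUCT FORMULAS AT FIXED MEAN-SQUARE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum spectral formula networks (QSFN) evaluate an explicit family $F_d$ with $\Theta(d^2)$ signal queries, although Fourier sums need exponentially many terms. This count is optimal for exact evaluation. We determine the cost at fixed $L^2$ error under the uniform measure, the setting of the Fourier lower bound. With controlled calls to $e^{ix_jZ}$, the answer depends on how the coordinate $j$ is chosen. It is $\Theta(d^2)$ if $j$ is fixed in advance, $(\frac1{2\pi^2}+o(1))\,d\ln^2 d$ if $j$ may depend on earlier measurements, and $(\frac1{2\pi}+o(1))\,d\ln d$ if $j$ may be in superposition. Both constants hold for every fixed error in $(0,\sqrt3/2)$. They are attained at unit normalization, and polynomial normalization does not lower them. The three laws extend to products of any fixed nonconstant Boolean rule, whose total influence sets the constants. For products of a fixed smooth unimodular factor, the cost per coordinate in superposition is half the sum of two Hankel trace norms. All bounds concern queries only.

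## 1 INTRODUCTION

A separation between two representations is most informative when both costs are known under the same accuracy requirement. Anonymous (2026) constructs bounded functions $F_d$ that need $\Omega(2^d)$ Fourier terms at fixed mean-square error and proves that $\Theta(d^2)$ signal queries are necessary and sufficient to evaluate them. The query lower bound assumes exact output and a schedule chosen in advance, and that work sets multiplexed access aside as a different model. How few queries do these targets need when the circuit is allowed the same error as the Fourier sum?

Each leaf of $F_d$ is a smoothed sign of $\cos x_j$. Most signs are easy to read, but a random input typically has a coordinate within about $1/d$ of a sign change. A fixed schedule must provide that resolution for every coordinate. An adaptive algorithm can spend its queries where they are needed, but it must make every sign reliable. A coherent choice of coordinate removes the cost of reliability as well.

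We prove that these effects give three different growth rates, and we find the leading constants of the last two. For the plain product of $d$ smoothed signs, the cost per coordinate is asymptotic to $(\ln d)/\pi$ with coherent control and to its square with classical control.

### 1.1 Related Work

For exact synthesis on a fixed schedule, the polynomial method bounds each query count by an individual degree (Beals et al., 2001). Jing et al. (2026) attain these counts for general trigonometric polynomials, up to normalization. The parity of $n$ noisy bits costs $\Theta(n\log n)$ classical queries (Feige et al., 1994) and $O(n)$ quantum queries (Buhrman et al., 2007). Our logarithmic gap is analogous, but it separates two models that both have unrestricted quantum memory.

Las Vegas complexity and transducers give input-dependent costs that add under composition (Belovs & Yolcu, 2023; Belovs et al., 2024). Belovs & Jeffery (2025) find the optimal transducer for one sign, including its constant. Laneve (2025) relates the adversary bound to quantum signal processing (QSP). Low (2026) compiles analytic transfer functions through a Toeplitz lift and shows that a common delay is paid only once. We use that lift, together with a transfer-function form of the Belovs–Jeffery walk. Our delays are unbounded, so we replace uniform analytic bounds by convergence in probability.

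Our exponential weights follow the multiplicative adversary idea (Špalek, 2008). The order of the cost of high-confidence phase estimation is known (Mande & de Wolf, 2023). To obtain constants, we use a comb-map majorant of the kind studied by Eremenko & Yuditskii (2007) and the gain–phase relation of Bode (1945). We know of no earlier determination of the fixed-error costs below.

### 1.2 Contributions

- We give matching upper and lower bounds in three access models for products of a fixed Boolean rule (Theorem 1). They cover both QSFN separation families (Corollary 2).
- We prove the adaptive lower bound for arbitrary entangled memory and attain it without entanglement between coordinates (Propositions 3 and 4).
- We give an exact trace-norm formula for the multiplexed cost per coordinate of a fixed unimodular factor, when that norm is finite (Theorem 5).

## 2 PRODUCT TARGETS AND ACCESS MODELS

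**Approximation task.** Inputs are uniform on $\mathbb T^d$, and all function norms use this probability measure. An algorithm is a finite sequence of queries and input-independent quantum operations that ends by reporting a sign. Its mean is $A(\boldsymbol x)\in[-1,1]$. It approximates $F$ at error $\epsilon$ and scale $\Lambda\ge1$ if $\|F-\Lambda A\|_2\le\epsilon$.

**Query access.** One query applies
$$O_{\boldsymbol x}|j,a\rangle=e^{iax_j}|j,a\rangle,\qquad a\in\{-1,0,1\}. \tag{1}$$
For a given $j$, this is a controlled call to $e^{ix_jZ}$. We distinguish three models.

- In a *scheduled* algorithm, the coordinate of each query is fixed in advance. Compiled QSFN circuits are of this kind.
- In an *adaptive* algorithm, it is a function of earlier measurement outcomes. The unmeasured memory may be arbitrarily entangled.
- In a *multiplexed* algorithm, it is a quantum register.

We write $Q_{\rm sch}$, $Q_{\rm ad}$ and $Q_{\rm mux}$ for the least query budgets. A budget must hold on every run and every input.

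**Target functions.** Put $\sigma(x)=\operatorname{sgn}\cos x$ and $\phi=J*\sigma$, where $J$ is any probability measure on $\mathbb T$ and may depend on $d$. Fix a nonconstant rule $g:\{\pm1\}^r\to\{\pm1\}$ with multiaffine extension $G$. For $d=rm$, define
$$F(\boldsymbol x)=\prod_{b=1}^m G\big(\phi(x_{b1}),\dots,\phi(x_{br})\big),\qquad F^\sharp(\boldsymbol x)=\prod_{b=1}^m g\big(\sigma(x_{b1}),\dots,\sigma(x_{br})\big). \tag{2}$$
An input of $g$ is *pivotal* if flipping it changes $g$. The total influence $I$ is the mean number of pivotal inputs under uniform signs.

The QSFN families take $J$ to be a Jackson kernel of order $64d$. The family $F_d$ has $G(u,v)=(1+u+v-uv)/2$ and $m=d/2$. The family $B_d$ has $G(u)=u$ and $m=d$, and it defines the modulus target $H_d^{\rm nat}=(1+B_d)/2$. Both rules have $I=1$. We use the bounds $\|F_d\|_2^2\ge3/4$ and $\|B_d\|_2^2\ge9/16$ (Anonymous, 2026, Appendices D.2 and E).

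## 3 SHARP QUERY LAWS

**Theorem 1** (Three access models). *Fix $g$, $\Lambda\ge1$ and $0<\epsilon<\beta$. Suppose the targets in Equation 2 satisfy $\|F\|_2\ge\beta$. As $m\to\infty$,*
$$Q_{\rm sch}=\Theta(m^2),\qquad Q_{\rm ad}=\Big(\frac I{\pi^2}+o(1)\Big)m\ln^2m,\qquad Q_{\rm mux}=\Big(\frac I\pi+o(1)\Big)m\ln m. \tag{3}$$
*The last two formulas remain true for $1\le\Lambda\le m^{O(1)}$.*

**Corollary 2** (The QSFN families). *At fixed scale and fixed error, the costs are as follows.*

| Target | Error | Scheduled | Adaptive | Multiplexed |
|---|---|---|---|---|
| $F_d$ | $0<\epsilon<\sqrt3/2$ | $\Theta(d^2)$ | $\sim d\ln^2d/(2\pi^2)$ | $\sim d\ln d/(2\pi)$ |
| $H_d^{\rm nat}$ | $0<\epsilon<3/8$ | $\Theta(d^2)$ | $\sim d\ln^2d/\pi^2$ | $\sim d\ln d/\pi$ |

The savings require a nonzero error. Every frequency of a $Q$-query mean has $\ell_1$ norm at most $2Q$, and $F_d$ contains a frequency of norm $d(128d-3)$. Exact evaluation therefore costs $\Theta(d^2)$ in all three models.

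### 3.1 Correlation bounds

We first treat the unsmoothed target $F^\sharp$.

**Proposition 3** (Lower bounds). *Fix $0<\gamma<1/4$. For large $m$, the mean of any $Q$-query algorithm satisfies*
$$\ln|\langle A,F^\sharp\rangle|\le\begin{cases}-\dfrac{Im^2}{10r(Q+m)}&\text{(scheduled)},\\[2ex] \dfrac1{2m}\Big[(1+o(1))(Q+m)-(1-3\gamma)\dfrac I{\pi^2}m\ln^2m\Big]&\text{(adaptive)},\\[2ex] \dfrac{2\ln m}m\Big[Q-(1-o(1))\dfrac I\pi m\ln m\Big]&\text{(multiplexed)}.\end{cases} \tag{4}$$
*The $o(1)$ terms do not depend on $Q$ or on the algorithm.*

Write $\delta_j=|\cos x_j|$. The multiplexed proof charges about $1/(2\delta_j)$ queries to each pivotal coordinate (Appendix B.1). In an adaptive algorithm, each measurement record also fixes an individual degree for every coordinate. An extremal inequality then raises the charge to about $\ln(m\delta_j)/(\pi\delta_j)$ (Appendices C.1 and C.2). Averaging these charges over $\delta_j\ge1/m$ gives the two constants.

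### 3.2 Matching constructions

**Proposition 4** (Upper bounds). *For every fixed $\epsilon,\gamma>0$ and large $m$, the target $F^\sharp$ can be approximated at error $\epsilon$ and unit scale with any of the following budgets:*

1. *$O(m^2)$ scheduled queries;*
2. *$(1+\gamma)(I/\pi^2)m\ln^2m$ adaptive queries, without entanglement between coordinates;*
3. *$(1+\gamma)(I/\pi)m\ln m$ multiplexed queries.*

The multiplexed algorithm sends one clock wave packet through a cascade of quantum walks. Their total delay concentrates, so a packet much shorter than that delay suffices (Appendices B.2–B.4). The adaptive algorithm uses a scale-invariant sign test and lowers its confidence on the rare coordinates that need high resolution (Appendices C.3 and C.4).

*Proof of Theorem 1 and Corollary 2.* Multiaffinity gives $F(\boldsymbol x)=\mathbb E_{\boldsymbol t}F^\sharp(\boldsymbol x-\boldsymbol t)$ for $\boldsymbol t\sim J^{\otimes d}$. Shifting the input only adds a known phase to Equation 1, so it is free in every model. Running Proposition 4 on a randomly shifted input therefore approximates $F$, since convolution contracts $L^2$. Finitely many shifts suffice because $A$ is a trigonometric polynomial. Mixing with a random sign gives any larger scale.

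Conversely, an approximation to $F$ has $\langle A,F\rangle\ge\beta(\beta-\epsilon)/\Lambda$. Some shift of $A$ then has at least this correlation with $F^\sharp$. Apply Proposition 3 and let $\gamma\to0$.

For $H_d^{\rm nat}$, mix an algorithm for $B_d$ equally with the constant output. In the other direction, $B_d$ has mean zero, so an approximation to $H_d^{\rm nat}$ satisfies $\Lambda\langle A,B_d\rangle\ge\frac34(\frac38-\epsilon)$. ∎

### 3.3 Products of a fixed phase factor

The factor $\ln m$ in the multiplexed cost comes from the jumps of $\sigma$. For a fixed smooth factor, the cost per coordinate converges. Let $P_+$ be the projection of $L^2(\mathbb T)$ onto nonnegative frequencies, and identify functions with multiplication operators.

**Theorem 5** (Trace-norm law). *Let $s$ be continuous and nonconstant on $\mathbb T$, with $|s|=1$. Suppose $\Delta=P_+-sP_+\bar s$ has finite trace norm $\nu$. At any fixed scale and fixed error $0<\epsilon<1/\sqrt2$, the target $\operatorname{Re}\prod_{j=1}^ds(x_j)$ has*
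$$Q_{\rm mux}=(\nu/2+o(1))\,d. \tag{5}$$

Here $\nu$ is the sum of the trace norms of the Hankel operators with symbols $s$ and $\bar s$. It is finite exactly on the Besov class $B^1_{1,1}$, which contains $C^2$ (Peller, 2003). The mean Fourier degree $\sum_k|k||\hat s(k)|^2$ equals $\operatorname{tr}\Delta^2$. This is strictly less than $\nu$ unless every eigenvalue of $\Delta$ is $0$ or $\pm1$, so the mean degree generally understates the cost. Appendix D gives the proof.

## 4 CONCLUSIONS

At fixed mean-square error, the quadratic cost of the QSFN targets comes from fixing the query schedule. Classical control lowers it to order $d\ln^2d$, coherent control lowers it to order $d\ln d$, and neither leading constant can be improved. These results use uniform inputs, and the faster algorithms are not QSFN trees. We have not bounded their gate counts or the dimension at which they overtake the QSFN compiler.

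## REFERENCES

J. Agler. On the representation of certain holomorphic functions defined on a polydisc. *Operator Theory: Advances and Applications*, 48:47–66, 1990.

T. Andô. On a pair of commutative contractions. *Acta Sci. Math. (Szeged)*, 24:88–90, 1963.

Anonymous. Compositional spectral representations for efficient quantum neural approximation. Submitted to ICLR 2027, 2026.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 48(4), 2001.

A. Belovs and S. Jeffery. Space-efficient quantum error reduction without log factors. arXiv:2502.09249, 2025.

A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. *Quantum*, 8, 2024.

A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.*, 40(4), 2007.

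A. Eremenko and P. Yuditskii. Uniform approximation of sgn $x$ by polynomials and entire functions. *J. Anal. Math.*, 101, 2007.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

J. Haah. Product decomposition of periodic functions in quantum signal processing. *Quantum*, 3:190, 2019.

D. A. Huffman. The design and use of hazard-free switching networks. *J. ACM*, 4(1), 1957.

S. Jeffery and S. Kimmel. Quantum algorithms for graph connectivity and formula evaluation. *Quantum*, 1:26, 2017.

M. Jing, X. Wang, Z. Yu, and L. Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393, 2026.

L. Laneve. An adversary bound for quantum signal processing. arXiv:2506.20484, 2025.

G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125, 2026.

N. S. Mande and R. de Wolf. Tight bounds for quantum phase estimation and related problems. arXiv:2305.04908, 2023.

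V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

R. Špalek. The multiplicative quantum adversary. In *IEEE Conference on Computational Complexity*, 2008.

## A MATHEMATICAL SETTING AND SCHEDULED QUERIES

Implied constants may depend on $r$, $\epsilon$ and $\gamma$, except that $O(\gamma)$ has an absolute constant. For uniform $x$, the sign $\sigma$ is independent of $\delta=|\cos x|$, which has density $(2/\pi)(1-\delta^2)^{-1/2}$. Hence, for $0<u\le1$,
$$\Pr(\delta\le u)\le u,\qquad \mathbb E[\delta^{-1};\delta\ge u]=\tfrac2\pi\ln\tfrac1u+O(1),\qquad \mathbb E[\delta^{-2};\delta\ge u]=O(1/u). \tag{6}$$
Let $\mathsf p_i$ indicate that input $i$ of $g$ is pivotal. It does not depend on that input, and $\mathbb E\mathsf p_i=\sum_{S\ni i}\hat g(S)^2$. Let $P_T$ project $L^2(\mathbb T)$ onto frequencies $|k|\le T$.

**Lower bound.** If coordinate $j$ receives $T_j$ queries, then $A$ lies in the range of $P=\bigotimes_jP_{2T_j}$. Since $|\hat\sigma(k)|=2/(\pi|k|)$ for odd $k$, we have $\|P_{2T}\sigma\|_2^2\le1-1/(5(T+1))$. Choose $i$ with $\mathbb E\mathsf p_i\ge I/r$. Orthogonality and convexity give
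$$\langle A,F^\sharp\rangle^2\le\|PF^\sharp\|_2^2\le\prod_{b=1}^m\Big(1-\frac{I}{5r(T_{bi}+1)}\Big)\le\exp\Big(-\frac{Im^2}{5r(Q+m)}\Big).$$

**Upper bound.** The Jackson leaf $\phi_n$ uses $O(n)$ queries and has $\|\sigma-\phi_n\|_1\le16/n$ (Anonymous, 2026, Equation 45). The rule $G$ is 1-Lipschitz in each input. The QSFN with these leaves therefore has $L^1$ error at most $16d/n$ against $F^\sharp$. Taking $n=\lceil32d/\epsilon^2\rceil$ gives $L^2$ error at most $\epsilon$.

## B MULTIPLEXED QUERIES

For $\eta>0$, define $y_j>0$ by
$$\delta_j\sinh y_j=\sinh\eta. \tag{7}$$
When $\eta/\delta_j$ is small, $y_j=\eta/\delta_j+O(\eta^2/\delta_j^2)$. The same quantity governs both bounds.

### B.1 Lower bound

Condition on all values $\sin x_j$. The signs $\sigma_j$ remain independent and uniform, and $e^{\pm ix_j}=\delta_j\sigma_j\pm i\sin x_j$. On $L^2(\{\pm1\}^d)$, let $M$ multiply the character $\prod_{j\in S}\sigma_j$ by $\exp(\sum_{j\in S}y_j)$. Then $Me^{\pm ix_j}M^{-1}$ acts only on factor $j$. In the basis $(1,\sigma_j)$, its matrix is
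$$\begin{pmatrix}\pm i\sin x_j&\delta_je^{-y_j}\\ \delta_je^{y_j}&\pm i\sin x_j\end{pmatrix}.$$
Its determinant is $-1$, and its squared Frobenius norm is $2+4\delta_j^2\sinh^2y_j=2\cosh2\eta$. Its operator norm is therefore $e^\eta$.

After purification, $A$ is a matrix element of a product of $2Q$ queries or inverse queries and input-independent contractions. Each query is a direct sum of multiplications by $1$ and $e^{\pm ix_j}$. The contractions commute with $M$, and $M1=1$. Thus $\|MA\|_2\le e^{2\eta Q}$.

Apply Cauchy–Schwarz to $\langle MA,M^{-1}F^\sharp\rangle$ and average over the conditioning. With $\theta=\mathbb E(1-e^{-2y_1})$, this gives
$$|\langle A,F^\sharp\rangle|\le e^{2\eta Q}\Big(\sum_S\hat g(S)^2(1-\theta)^{|S|}\Big)^{m/2}.$$
Take $\eta=(\ln m)/m$. Then $\theta\to0$, and the sum equals $1-(1+o(1))I\theta$. Restricting to $\delta_1\ge\eta\ln m$ and using Equation 6 gives $\theta\ge(4/\pi-o(1))\eta\ln m$. This proves the third line of Equation 4.

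### B.2 From transfer functions to algorithms

A holomorphic function on a polydisc is *Schur–Agler* if it sends every tuple of commuting strict contractions to a contraction. The class is closed under products. We use two published results.

- Every holomorphic function on the bidisc that is bounded by one is Schur–Agler (Andô, 1963).
- A function $R$ is Schur–Agler exactly when
$$R(\zeta)=a+BZ(1-DZ)^{-1}C,\qquad Z=\textstyle\bigoplus_k\zeta_k1_{\mathcal L_k}, \tag{8}$$
for a unitary $V=\begin{pmatrix}a&B\\C&D\end{pmatrix}$ on $\mathbb C\oplus\mathcal L$, where $\mathcal L=\bigoplus_k\mathcal L_k$ is a Hilbert space (Agler, 1990).

For a function $R$ of $2d$ variables $\zeta_j^\pm$, let $R_{\boldsymbol x}(\lambda)$ be its value at $\zeta_j^\pm=\lambda e^{\pm ix_j}$.

**Lemma 6** (Concentrated delay). *Consider a sequence of Schur–Agler functions $R$, unimodular functions $f(\boldsymbol x)$ and numbers $L\to\infty$. Fix $c\ge0$. Suppose that, for every $\xi>0$,*
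$$\overline{f(\boldsymbol x)}\,R_{\boldsymbol x}(e^{-\xi/L})\to e^{-c\xi}\quad\text{in probability}.$$
*Then, for every $\gamma>0$, there are multiplexed algorithms with $(c+\gamma+o(1))L/2$ queries and $\|A-\operatorname{Re}f\|_2\to0$.*

*Proof.* Put $\ell=\lceil cL\rceil$, $W=\lceil\gamma L\rceil$ and $N=\ell+W$. Write $R_{\boldsymbol x}(\lambda)=\sum_kR_k\lambda^k$. We use the Toeplitz lift of Low (2026).

On $\mathbb C^{N+1}\oplus\mathcal L$, let $V_t$ apply $V$ to clock entry $t$ and $\mathcal L$. One query $O$ applies $Z$ to $\mathcal L$, with $\zeta_j^\pm=e^{\pm ix_j}$, and fixes the clock. By Equation 8, the product $V_NOV_{N-1}\cdots OV_0$ sends $\alpha\oplus0$ to a vector with clock entries $\sum_{u\le t}R_{t-u}\alpha_u$.

Take the input clock uniform on $[0,W)$ and the output clock uniform on $[\ell,\ell+W)$. With $K_W$ the Fejér kernel, the resulting matrix element is
$$\sum_k\Big(1-\frac{|k-\ell|}W\Big)_+R_k=\frac1{2\pi}\int_{-\pi}^{\pi}K_W(\omega)e^{-i\ell\omega}R_{\boldsymbol x}(e^{i\omega})\,d\omega. \tag{9}$$
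Controlled on a qubit in state $|+\rangle$, run the first half of the product on the input clock or the inverse of the second half on the output clock. Inverting a query only reverses the sign of $a$ in Equation 1, so the branches share $\lceil N/2\rceil$ queries. Measuring the control in the $X$ basis has mean equal to the real part of Equation 9. All reached states are Laurent polynomials in the signals, so a finite-dimensional workspace suffices.

A diagonal argument gives events of probability tending to one on which the assumed convergence is uniform for each rational $\xi$. Take any sequence of inputs from these events. The functions $h(\xi)=\bar fR_{\boldsymbol x}(e^{-\xi/L})$ are bounded by one on $\operatorname{Re}\xi>0$. By Vitali's theorem, they converge there to $e^{-c\xi}$. Poisson kernels span a dense subspace of $L^1(\mathbb R)$, so the boundary values $h(-iu)$ converge weak-$*$ to $e^{icu}$.

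Substitute $\omega=u/L$ in Equation 9. By Scheffé's lemma, the rescaled Fejér kernel converges in $L^1(\mathbb R)$ to a probability density. Also $e^{-i\ell u/L}\to e^{-icu}$. Hence $\bar f$ times Equation 9 tends to one. The input sequence was arbitrary, so this convergence is uniform on the chosen events. ∎

### B.3 Signs and Boolean rules

The map $\arctan$ sends the disc biholomorphically onto the convex strip $|\operatorname{Re}z|<\pi/4$. Therefore
$$\rho(\zeta^+,\zeta^-)=\tan\tfrac12(\arctan\zeta^++\arctan\zeta^-)$$
maps the bidisc into the disc. By Andô's theorem on a smaller bidisc, it sends commuting strict contractions to a strict contraction. The addition and half-angle formulas give
$$\rho(e^{-\eta+ix_j},e^{-\eta-ix_j})=\tan\Big(\frac12\arctan\frac{\cos x_j}{\sinh\eta}\Big)=\sigma_je^{-y_j}. \tag{10}$$

The next construction combines series–parallel evaluation (Jeffery & Kimmel, 2017) with a hazard-free cover (Huffman, 1957). Its weights make each pivotal delay count exactly once.

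**Lemma 7** (Pivotal delay). *There is a Schur–Agler function $\Gamma$ of $r$ variables such that, for all signs $\sigma_i$ and all sufficiently small $y_i>0$,*
$$\Gamma(\sigma_1e^{-y_1},\dots,\sigma_re^{-y_r})=g(\boldsymbol\sigma)\exp\Big(-\sum_i\mathsf p_iy_i+O(y_{(2)}+y_{(1)}^2)\Big). \tag{11}$$
*Here $y_{(1)}\ge y_{(2)}$ are the two largest values, with $y_{(2)}=0$ if $r=1$.*

*Proof.* Call the vertices and edges of the cube that lie in $g^{-1}(1)$ *faces*. Give each such edge weight $1/(2r)$. Give each such vertex the positive weight that makes the faces containing it have total weight one. A face $e$ of weight $c_e$ fixes coordinates $i\in D_e$ at values $v_i$, and $D_e\ne\emptyset$ because $g$ is nonconstant. Define
$$u_i=\frac{1+\zeta_i}{1-\zeta_i},\qquad H=\sum_ec_e\Big(\sum_{i\in D_e}u_i^{-v_i}\Big)^{-1},\qquad \Gamma=\frac{H-1}{H+1}.$$
Bounded operators with strictly positive real part are closed under inversion and positive linear combinations. The Cayley transform identifies them with strict contractions. Hence $\Gamma$ is Schur–Agler.

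At the given point, put $t_i=\tanh(y_i/2)$. Then $u_i^{-v_i}$ equals $t_i$ if $v_i=\sigma_i$, and $1/t_i$ otherwise. We claim that
$$H^{-g(\boldsymbol\sigma)}=\sum_i\mathsf p_it_i+O(t_{(2)}+t_{(1)}^2). \tag{12}$$

Suppose $g(\boldsymbol\sigma)=-1$, so that every face disagrees with $\boldsymbol\sigma$ somewhere. A face with two disagreements contributes $O(t_{(2)})$. A face that disagrees only at $i$ contributes $c_et_i+O(t_{(1)}^2)$. These are exactly the faces containing $\boldsymbol\sigma$ with input $i$ flipped, so their total weight is $\mathsf p_i$.

Suppose $g(\boldsymbol\sigma)=1$, and let $t_i=t_{(1)}$. If $i$ is not pivotal, the edge through $\boldsymbol\sigma$ in direction $i$ is a face. Then $1/H$ and $\sum_k\mathsf p_kt_k$ are both $O(t_{(2)})$. If $i$ is pivotal, every face containing $\boldsymbol\sigma$ fixes $i$, and the other faces contribute $O(t_i)$. Thus $(t_i+rt_{(2)})^{-1}\le H\le t_i^{-1}+O(t_i)$. This proves Equation 12.

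Finally, $\Gamma=g\exp(-2\operatorname{artanh}H^{-g})$, which gives Equation 11. ∎

### B.4 Upper bound

Let $R=\prod_b\Gamma\big((\rho(\zeta_{bi}^+,\zeta_{bi}^-))_{i\le r}\big)$, which is Schur–Agler. Set
$$L=\frac{2I}\pi m\ln m,\qquad \eta=\frac\xi L,\qquad \delta_0=\frac1{m\sqrt{\ln m}}.$$
With probability $1-o(1)$, every $\delta_j\ge\delta_0$, and then $\max_jy_j=o(1)$. On this event, Equations 10 and 11 give
$$-\ln\big(F^\sharp R_{\boldsymbol x}(e^{-\eta})\big)=\eta\sum_j\frac{\mathsf p_j}{\delta_j}+O\Big(\eta\sum_b\sum_{i\ne k}\frac1{\sqrt{\delta_{bi}\delta_{bk}}}+\eta^2\sum_j\frac1{\delta_j^2}\Big).$$
Delete the terms with $\delta_j<\delta_0$ and apply Equation 6. The first sum has mean $(1+o(1))L$ and variance $O(m/\delta_0)=o(L^2)$. The second has mean $O(m)=o(L)$. The third has mean $O(m/\delta_0)=o(L^2)$. The right side therefore tends to $\xi$ in probability. Lemma 6 with $c=1$ proves Proposition 4(3).

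## C ADAPTIVE QUERIES

### C.1 A one-coordinate inequality

**Lemma 8** (One-sided growth). *Let $h$ be entire of exponential type at most $n$, with $|h|\le1$ on $\mathbb R$ and $|h|\le e^{-\ell}$ on $(-\infty,0]$, where $n,\ell>0$. Put $a=2\ell/(\pi n)$. For each $0<\theta<1$ there is $c_\theta>0$, depending only on $\theta$, such that $|h(u)|\le e^{-c_\theta\ell}$ for all real $u\le\theta a$.*

*Proof.* On $\mathbb C\setminus((-\infty,0]\cup[a,\infty))$, use the principal square root to define the harmonic function
$$V(z)=-n\operatorname{Re}\int_z^a\sqrt{(a-v)/v}\,dv.$$
The integrand is imaginary on the slits. Thus $V$ has boundary value $0$ on $[a,\infty)$ and $-n\pi a/2=-\ell$ on $(-\infty,0]$. Expansion at infinity gives $V(z)=n|\operatorname{Im}z|+O(1)$.

Since $|h(z)|\le e^{n|\operatorname{Im}z|}$, the subharmonic function $\ln|h|-V$ is bounded above. It is nonpositive on the slits, and hence everywhere by the Phragmén–Lindelöf principle. Take $c_\theta=\frac2\pi\int_\theta^1\sqrt{(1-v)/v}\,dv$. ∎

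Fix $0<\gamma<1/4$ and define the charge
$$w(x)=\frac{(1-\gamma)\ln(m\delta)}{\pi\delta}\,\mathbf 1\{m^{-1+\gamma}\le\delta\le m^{-\gamma}\}.$$
It satisfies
$$\max w=o(m),\qquad \mathbb Ew=\big((1-\gamma)(1-2\gamma)+o(1)\big)\frac{\ln^2m}{\pi^2}. \tag{13}$$

**Lemma 9** (Degree or uncertainty). *Let $C_T=P_T\sigma P_T$. There are numbers $\varepsilon_m\to0$ such that, for every integer $T\ge0$, on the range of $P_T$,*
$$P_TwP_T\preceq T+\varepsilon_m\big(T+1+m(1-C_T^2)\big). \tag{14}$$

*Proof.* We first find $\kappa>0$ such that, for large $m$, every $f$ of degree at most $T$ satisfies
$$|f(x)|^2\le m^{-\kappa}\big((T+1)\|f\|_2^2+m\|f\mathbf 1_{\sigma=-1}\|_2^2\big)\quad\text{whenever }w(x)>T. \tag{15}$$
Normalize the bracket to one, so that $\|f\|_\infty^2\le(2T+1)\|f\|_2^2\le2$. Fix such an $x$ and put $n=w(x)$. Translate and reflect so that the jump nearest $x$ is at zero and $\sigma=-1$ on $(-\pi,0)$. The point $x$ becomes $u_0$, with $|u_0|=(1+o(1))\delta$.

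Put $\varrho=m^{-\gamma^2/4}$, and let $\tilde f(u)$ be the average of $f$ over $[u-\varrho/n,u]$. Bernstein's inequality gives $|f-\tilde f|\le\sqrt2\varrho$. On $[-3,0]$, Cauchy–Schwarz and $m\delta\ge m^\gamma$ give
$$|\tilde f|^2\le\frac{2\pi n}{\varrho m}\le2e^{-2\ell},\qquad \ell=\tfrac12(1-\gamma/2)\ln(m\delta).$$
Set $h(u)=2^{-1/2}\tilde f(u)(\sin u/u)^{\lceil\ln m\rceil}$. For $u\le-3$, we have $|h(u)|\le1/m\le e^{-\ell}$. Thus Lemma 8 applies with type $n+\lceil\ln m\rceil=(1+o(1))n$ and
$$a=(1+o(1))\frac{1-\gamma/2}{1-\gamma}\,\delta.$$
For large $m$, $u_0\le(1-\gamma/3)a$, and the last factor of $h$ tends to one at $u_0$. Hence $|f(u_0)|\le2e^{-c_{1-\gamma/3}\ell}+\sqrt2\varrho$. Since $\ell\ge(\gamma/4)\ln m$, this proves Equation 15. Translation by $\pi$ gives the same bound with $\sigma=+1$.

Now split $f=f_++f_-$ along the nonnegative and negative eigenspaces of $C_T$. Then
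$$\|f_\pm\mathbf 1_{\sigma=\mp1}\|_2^2=\tfrac12\langle f_\pm,(1-|C_T|)f_\pm\rangle\le\langle f_\pm,(1-C_T^2)f_\pm\rangle.$$
The region $w\le T$ contributes at most $T\|f\|_2^2$ to $\mathbb E[w|f|^2]$. Elsewhere, use $|f|^2\le2|f_+|^2+2|f_-|^2$ and Equation 15. This gives Equation 14 with $\varepsilon_m=2m^{-\kappa}\mathbb Ew$. ∎

### C.2 Lower bound with entangled memory

Consider one block with degrees $T_1,\dots,T_r$ of sum $T$. Put
$$P=\bigotimes_iP_{T_i},\qquad W=\sum_i\mathsf p_i(\boldsymbol\sigma)w(x_i),\qquad K=Pg(\boldsymbol\sigma)P=G(C_{T_1},\dots,C_{T_r}).$$
Extend $\mathsf p_i$ multiaffinely to $[-1,1]^r$, where it takes values in $[0,1]$. For independent signs with means $c_i$, the law of total variance gives $\mathsf p_i(\boldsymbol c)(1-c_i^2)\le1-G(\boldsymbol c)^2$. The operators $C_{T_i}$ commute, and $\mathsf p_i$ does not involve factor $i$. Lemma 9 therefore yields
$$PWP\preceq(1+\varepsilon_m)T+r\varepsilon_m+r\varepsilon_mm(1-K^2).$$
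Since $\max W=o(m)$, we have $e^{W/m}\le1+(1+o(1))W/m$. For large $m$, it follows that $Pe^{W/m}P\preceq2-K^2+\theta$, where $\theta=(1+o(1))(T+1)/m$. Using $K^2(2-K^2)\preceq1$, we obtain
$$\|e^{W/(2m)}K\|^2\le1+\theta\le e^\theta. \tag{16}$$

Let $\tau$ be a complete record of an adaptive algorithm, including the Kraus indices of its operations. Let $o_\tau$ be the reported sign and $\psi_\tau(\boldsymbol x)$ the unnormalized final vector. Then
$$\sum_\tau\|\psi_\tau(\boldsymbol x)\|^2=1,\qquad A(\boldsymbol x)=\sum_\tau o_\tau\|\psi_\tau(\boldsymbol x)\|^2.$$
The record fixes the number $T_j(\tau)$ of queries to each coordinate. These numbers sum to at most $Q$, and $\psi_\tau$ has degree at most $T_j(\tau)$ in $x_j$.

Let $K_\tau$ be the tensor product of the corresponding block operators, and let $\overline W$ be the sum of the block charges. In vector-valued $L^2$,
$$\langle A,F^\sharp\rangle=\sum_\tau o_\tau\big\langle e^{-\overline W/(2m)}\psi_\tau,\;e^{\overline W/(2m)}K_\tau\psi_\tau\big\rangle.$$
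Operator norms multiply under tensor products. Equation 16 and Cauchy–Schwarz give
$$\langle A,F^\sharp\rangle^2\le\mathbb E\big[e^{-\overline W/m}\big]\,e^{(1+o(1))(Q+m)/m}.$$
The blocks are independent, so $\mathbb Ee^{-\overline W/m}\le\exp(-(1-o(1))I\,\mathbb Ew)$. Equation 13 now proves the second line of Equation 4.

### C.3 A matching sign test

The first lemma is a variable-time form of QSP layer stripping (Haah, 2019).

**Lemma 10** (Prescribed stopping probabilities). *Let $p_1,\dots,p_N$ be nonnegative trigonometric polynomials with $\deg p_n\le2n$ and $\sum_n(p_n(x)+p_n(x+\pi))\le1$. There is a one-coordinate procedure that stops after $n+1$ queries and reports $+$ with probability $p_n(x)$, or $-$ with probability $p_n(x+\pi)$. With the remaining probability, it gives up after $N$ queries.*

*Proof.* Put $z=e^{ix}$. Call a Laurent polynomial *$n$-balanced* if its exponents lie in $\{-n,-n+2,\dots,n\}$. The Fejér–Riesz theorem gives $p_n=|u_n+v_n|^2$, where $u_n$ is $n$-balanced and $v_n$ is $(n-1)$-balanced. Then $p_n(x+\pi)=|u_n-v_n|^2$.

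The vector $\chi_n=\sqrt2(u_n,z^{-1}v_n)$ is $n$-balanced and has squared norm $p_n(x)+p_n(x+\pi)$. Fejér–Riesz in the variable $z^2$ gives an $N$-balanced $\psi_N$ with $|\psi_N|^2=1-\sum_{n\le N}\|\chi_n\|^2$.

Suppose $\psi_n$ is $n$-balanced with squared norm $1-\sum_{k\le n}\|\chi_k\|^2$. The squared norm of $\psi_n\oplus\chi_n$ has degree at most $2n-2$. Hence the coefficients of this vector at $z^n$ and $z^{-n}$ are orthogonal. Let $\Pi$ project onto the span of the former, and set
$$\psi_{n-1}=\big(z^{-1}\Pi+z(1-\Pi)\big)(\psi_n\oplus\chi_n).$$
This vector is $(n-1)$-balanced and has the required norm. The recursion ends at a constant unit vector $\psi_0$.

Run the recursion forward. One query sends $\psi_{n-1}$ to $\psi_n\oplus\chi_n$, and we measure which summand is occupied. On $\chi_n$, one more query and a Hadamard gate produce $(u_n+v_n,u_n-v_n)$, which we measure. ∎

**Lemma 11** (Sign test). *Fix $0<\gamma<1/4$. Let $m$ be large, $\gamma\ln m\le\ell\le2\ln m$ and $1\le T\le m^2$. There is a real random variable $U$, independent of $x$, with*
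$$\Pr(U<0)\le e^{-\ell},\qquad \mu:=\mathbb E|U|\le(1+O(\gamma))\,\ell/\pi.$$
*Moreover, for every $x$ with $\delta>0$, one adaptive procedure reproduces the following test within total variation $O(m^{-2})$. Put $t=|U|/\delta$. Report $\sigma\operatorname{sgn}U$ if $t\le T$, and otherwise give up. Use at most $(1+\gamma)\min(t,T)+O(\ln m)$ queries.*

*Proof.* **The filter.** Choose a smooth even $h:\mathbb R\to[0,1]$ that vanishes for $|\omega|\le1-2\gamma$ and equals one for $|\omega|\ge1-\gamma$. On the upper half-plane, put
$$\Phi(z)=1+\frac1{\pi i}\int\frac{h(v)-1}{v-z}\,dv.$$
This function is bounded and smooth up to the boundary, with bounded derivatives, and its boundary real part is $h$. Also $\Phi'(0)=-i\tau$, where
$$\frac2\pi\le\tau=\frac1\pi\int\frac{h(v)}{v^2}\,dv\le\frac2{\pi(1-2\gamma)}.$$
Set $k=(1+\gamma)\ell/2$ and $B(\omega)=(1-i\sqrt k\,\omega)^{-2}e^{-k\Phi(\omega)}$. Choose a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)$ and equal to one for $|\omega|\le1-\gamma$. Let $b(u)=(2\pi)^{-1/2}\int e^{-iu\omega}\chi B\,d\omega$.

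We have $|B|\le(1+k\omega^2)^{-1}$, with equality where $h=0$. Also $|B'-ik\tau B|=O(\sqrt k+k|\omega|)|B|$. Plancherel's theorem gives $\|b\|_2^2=\Theta(k^{-1/2})$ and $\|(u-k\tau)b\|_2=O(\sqrt k)\|b\|_2$. Consequently,
$$\int|u|^p|b|^2\,du=(k\tau+O(\sqrt k))^p\,\|b\|_2^2\qquad(p=1,2).$$

The function $B$ lies in $H^2$ of the upper half-plane, so its transform vanishes for $u<0$. There, $b$ agrees with the transform of $(\chi-1)B$. That function and its derivative have $L^2$ norm $O(ke^{-k})$. Thus $\int_{u<0}|u||b|^2=O(k^2e^{-2k})$.

Put $a(u)=ub(u)/(\int|v||b(v)|^2dv)^{1/2}$, and give $U$ the density $|a(u)|^2/|u|$. The estimates above prove both claims about $U$, with $\mu=\|a\|_2^2=k\tau+O(\sqrt k)$. In the stated test, the outcome $(t,\pm)$ has density $|a(\pm t\cos x)|^2/t$.

**Implementation.** The function $a$ has spectrum in $[-1,1]$ and vanishes at zero, so $|a(z)|\le\sqrt\mu\,|z|e^{|\operatorname{Im}z|}$. Choose $0<v\le1$ with $\sinh v\le(1+\gamma)v$. On $|\operatorname{Im}x|\le v$, we have $|a(t\cos x)|=O(\sqrt\mu\,te^{(1+\gamma)vt})$.

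Let $a_t$ be the Fourier truncation of $a(t\cos x)$ at degree $D(t)=\lceil(1+\gamma)t+C\ln m\rceil$. For a large constant $C$, Cauchy's estimate bounds its uniform error by $tm^{-6}$. Hence $|a_t(x)|^2$ and $|a(t\cos x)|^2$ differ by $O(m^{-4})$ in $L^1((0,T],dt/t)$. The polynomials
$$p_n(x)=(1-m^{-2})\int_{\{0<t\le T:\,D(t)=n\}}|a_t(x)|^2\,\frac{dt}t$$
therefore satisfy Lemma 10 with $N=D(T)$ and give the claimed procedure. ∎

### C.4 Upper bound

Fix an integer $N>4$ and put $\gamma=1/N$. To read one sign, run the tests of Lemma 11 with
$$\ell_k=\Big(1-\frac{k-2}N\Big)\ln m,\qquad T_k=m^{k/N}\ln^{3/2}m,\qquad k=1,\dots,N,$$
until one reports a sign. If all give up, report $+$. There are $O(m)$ tests in total, so we may analyze their ideal versions at a cost $O(1/m)$ in total variation.

**One coordinate.** Put $b_k=m^{-(k-1)/N}$. Given $\delta$, Markov's inequality bounds the probability of reaching stage $k$ by $\min(1,b_k/\delta)$. After averaging over $\delta$, Equation 6 shows that test $k$ gives up with probability at most $\mu_k/T_k$. Thus stage $k$ is reached with probability at most $b_k$. The reported sign is wrong with probability at most
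$$\sum_kb_ke^{-\ell_k}+\frac{\mu_N}{T_N}=o(1/m).$$

Let $X$ be the number of queries used. Splitting at $\delta=1/T_k$ and $\delta=b_k$ and applying Equation 6 gives
$$\mathbb E\big[\min(1,b_k/\delta)\min(\mu_k/\delta,T_k)\big]\le1+\mu_k\Big(\frac2\pi\ln(b_kT_k)+O(1)\Big).$$
Here $\ln(b_kT_k)=(1+o(1))(\ln m)/N$ and $\sum_k\ell_k=\frac12(N+3)\ln m$. Therefore
$$\mathbb EX\le(1+O(\gamma))\frac{\ln^2m}{\pi^2}. \tag{17}$$
We also have $X=O(m\ln^{3/2}m)$ on every run. Since $\Pr(|U|/\delta>u)\le\mu/u$, the tail satisfies $\Pr(X>u)=O(\ln m/u)$. Two independent copies thus have $\mathbb E\min(X,X')=O(\ln m)$.

**One block.** Advance the $r$ procedures in turn until at most one is unfinished. Finish it only if it is pivotal given the other reported signs.

The first phase costs at most $r(X_{(2)}+1)$, where $X_{(2)}$ is the second largest running time, or zero if $r=1$. Its mean is $O(\ln m)$. The time $X_i$ is independent of the signs reported by the other procedures, and those signs are correct with probability $1-o(1)$. The mean block cost is therefore at most $(I+o(1))\mathbb EX+O(\ln m)$.

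**All blocks.** The block costs are independent. Each has variance at most its maximum times its mean, so the total variance is $O(m^2\ln^{7/2}m)=o(m^2\ln^4m)$. By Equation 17 and Chebyshev's inequality, the total is at most $(1+O(\gamma))(I/\pi^2)m\ln^2m$ with probability $1-o(1)$.

Stop with an arbitrary answer if this budget runs out. Otherwise, report the product of the block values. The answer equals $F^\sharp$ with probability $1-o(1)$. Since $N$ is arbitrary, this proves Proposition 4(2).

## D PROOF OF THE TRACE-NORM LAW

Let $Z$ denote multiplication by $z=e^{ix}$, and put $f=\prod_js(x_j)$. Since $P_+-ZP_+Z^*=|1\rangle\langle1|$,
$$\Delta-Z\Delta Z^*=|1\rangle\langle1|-|s\rangle\langle s|. \tag{18}$$

### D.1 Upper bound

Write the positive and negative parts of $\Delta$ as $\sum_k|p_k\rangle\langle p_k|$ and $\sum_k|q_k\rangle\langle q_k|$. The $\ell^2$-valued functions $p=(p_k)$ and $q=(q_k)$ have total mean squared norm $\nu$. Equation 18 says that $(1,zp,q)$ and $(s,p,zq)$ have the same Gram operator.

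Put $v=(p,zq)$ and $O=z\oplus\bar z$. After enlarging the space, there is an input-independent unitary $V$ with $V(1,Ov)=(s,v)$ almost everywhere. Let $\rho$ be its two-variable transfer function from Equation 8.

For fixed $x$, put $X=DO$, so that $C=(1-X)v$. For $0<\lambda<1$, set
$$v_\lambda=(1-\lambda X)^{-1}C=v-(1-\lambda)X(1-\lambda X)^{-1}v.$$
Then $\|v_\lambda\|\le2\|v\|$ and $V(1,\lambda Ov_\lambda)=(\rho_x(\lambda),v_\lambda)$. Taking the inner product with $V(1,Ov)=(s,v)$ gives
$$\bar s\rho_x(\lambda)=1-(1-\lambda)\langle v,v_\lambda\rangle.$$

By the mean ergodic theorem, as $\lambda\uparrow1$, the vector $v_\lambda$ tends to the orthogonal projection of $v$ onto $\ker(1-X)^\perp$. By dominated convergence, $\langle v,v_\lambda\rangle$ tends in $L^1$ to a nonnegative function of mean $c\le\nu$.

Take $\lambda=e^{-\xi/d}$. Integrability gives $\max_j\|v(x_j)\|^2/d\to0$ in probability. The weak law of large numbers then gives $\bar f\prod_j\rho_{x_j}(\lambda)\to e^{-c\xi}$ in probability. Lemma 6 with $L=d$ proves the upper bound.

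### D.2 Lower bound

Fix $\gamma>0$. Choose a Hermitian contraction $E$, supported on frequencies $|k|\le n$, with $\operatorname{tr}(E\Delta)\ge\nu-\gamma$. For an integer $N\ge\nu/\gamma$, put
$$E'=E-\frac1N\sum_{k=1}^NZ^{-k(2n+1)}EZ^{k(2n+1)}.$$
The shifted copies have orthogonal supports. Hence $\|E'\|\le1$ and $\operatorname{tr}(E'\Delta)\ge\nu-2\gamma$. Telescoping gives $E'=Y-Z^*YZ$ for a finite-rank Hermitian $Y$. By Equation 18,
$$\langle1,Y1\rangle-\langle s,Ys\rangle\ge\nu-2\gamma.$$

Let $\eta=d^{-1/2}$ and $M=(1-\eta Y)^{1/2}$. Since $\|E'\|\le1$, we have $\|MZ^{\pm1}M^{-1}\|^2\le1+\eta+O(\eta^2)$. The preceding display gives
$$\|M1\|_2^2\,\|M^{-1}s\|_2^2\le1-\eta(\nu-2\gamma)+O(\eta^2).$$
As in Appendix B.1, conjugate the $2Q$ queries in $A$ by $M^{\otimes d}$ and apply Cauchy–Schwarz. This yields
$$|\langle A,f\rangle|^2\le\exp\Big(\eta\big[(2+o(1))Q-(\nu-2\gamma-o(1))d\big]\Big).$$

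Because $s$ is continuous and nonconstant, $|\mathbb Es^2|<1$, and so $\|\operatorname{Re}f\|_2^2\to1/2$. Approximation at fixed scale and error $\epsilon<1/\sqrt2$ keeps $|\langle A,f\rangle|$ bounded below. Therefore $Q\ge(\nu/2-\gamma-o(1))d$. Letting $\gamma\to0$ proves Theorem 5. ∎
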